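# When Does Dynamical System Learning Reduce to Supervised Learning?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Predictive state methods learn a dynamical system by solving regression problems. When the dynamics are nonlinear, each regression inherits the errors of earlier ones, and existing guarantees allow these errors to grow exponentially with the horizon. We show that whether this can be avoided depends on one property of the observation model: whether the predictive distribution of some state is a mixture of those of other states. If mixtures can be detected, then every smooth, stable system can be learned with polynomially many one-step supervised problems. The function class is arbitrary, and no rank, excitation or contraction condition is needed. If some state is an exact mixture of others, then every black-box reduction needs exponentially many operations. For algebraic observation models this is a dichotomy. For example, the reduction exists if each state coordinate is observed through two coin flips, and it does not exist with one. As applications we obtain polynomial-time algorithms for kernel dynamics in any dimension, and for sparse dynamics with a sample size polylogarithmic in the dictionary size.

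## 1 Introduction

Hefny, Downey and Gordon [1] proposed to turn dynamical system learning into ordinary supervised learning, so that prior knowledge could be supplied by choosing a regression method. They represent the state by a prediction of future features, and they use the past as an instrument to remove the noise from these features. Their construction needs a linear map from the state to an extended state. Their main bound concerns this map, rather than the filter obtained by iterating it.

The full version of their goal is a reduction for an arbitrary class $\mathcal F$ of state updates: if we can fit one step of $\mathcal F$ to labeled examples, we should be able to learn the whole system. The obstacle is that the inputs of these examples are states, which are never observed. If we substitute estimated states, the error at one step can be multiplied at the next.

We determine when such a reduction exists. For smooth, stable systems the answer depends on the family of distributions that states assign to the near future. If mixtures of this family can be told apart from its members, we give a reduction that is polynomial in the horizon (Theorem 3). This case includes Gaussian observations with known covariance, and Poisson counts. If some member is a mixture of others, we prove an exponential lower bound (Theorem 4). This case includes the indicator features used for discrete systems.

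Sec. 2 describes the model and the algorithm, and Sec. 3 discusses earlier work. Sec. 4 states the guarantees, and Sec. 5 applies them to two kinds of prior knowledge. The appendices contain the proofs.

## 2 A framework for nonlinear systems

Let $y_t=o_{t:t+k-1}$ be a window of future observations, and let $\psi(y_t)\in\mathbb R^d$ be its features. As in [1], the *predictive state* $q_t=\mathbb E[\psi(y_t)\mid o_{1:t-1}]$ determines the conditional law of $y_t$. We write $P_{q_t}$ for this law and $\pi_{q_t}$ for its marginal on $o_t$.

The known family $(P_q)_{q\in Q}$, which satisfies $\mathbb E_{P_q}\psi=q$, is the *observation model*. The set $Q$ is compact and convex with nonempty interior. We translate and scale $\psi$ so that $0\in Q$ and $\operatorname{diam}Q\le1$.

The state evolves by unknown maps $f_t:Q\times\mathcal O\to Q$,
$$q_{t+1}=f_t(q_t,o_t),\qquad 1\le t<T,$$
from a known state $q_1$. Given independent training sequences, we want a filter $a_t=a_t(o_{1:t-1})$ such that, on a new sequence,
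$$\Pr\Big[\max_{t\le T}\|a_t-q_t\|>\varepsilon\Big]\le\varepsilon. \tag{1}$$

We make three assumptions, with parameters $K,\Lambda,\mathfrak c\ge1$.

**(A1) Regular observations.** The $P_q$ are mutually absolutely continuous. For all $q,x\in Q$ and $\lambda\ge1$, we have $\mathbb E_{P_q}\|\psi-q\|^2\le K^2$, $\|P_q-P_x\|_1\le K\|q-x\|$, and
$$\Pr_{o\sim\pi_q}\Big[\Big|\log\tfrac{d\pi_q}{d\pi_x}(o)\Big|>\lambda K\|q-x\|\Big]\le2e^{-\lambda}.$$

**(A2) Smooth, stable dynamics.** The Jacobian $Df_t(q,o)$ with respect to $q$ has norm at most $K$ and is $K$-Lipschitz in $q$. With $J_t=Df_t(q_t,o_t)$, almost surely $\|J_t\cdots J_s\|\le\Lambda$ for all $s\le t$.

**(A3) Prior knowledge.** We are given a class $\mathcal L$ of losses on triples $z=(q,o,q')$. It contains the true one-step losses
$$\ell^*_t(q,o,q')=\|q'-f_t(q,o)\|^2 .$$
Each $\ell\in\mathcal L$ is defined for $q,q'$ within $1/K$ of $Q$ and takes values in $[0,K]$. Its gradient in $(q,q')$ has norm at most $K$ and is $K$-Lipschitz. For any $z_1,\dots,z_N$ and independent random signs $\sigma_i$, we have $\mathbb E\sup_{\ell}\big|\frac1N\sum_i\sigma_i\ell(z_i)\big|\le\sqrt{\mathfrak c/N}$.

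Assumption (A2) allows systems that never forget. In (A3), the basic choice is $\mathcal L_{\mathcal F}=\{\|q'-f(q,o)\|^2:f\in\mathcal F\}$, where $\mathcal F$ is any class of smooth updates containing the $f_t$, such as a class of feedforward networks.

We access the class through a *supervised oracle*. Given examples $z_i$ and real weights $c_i$, it returns a member of $\mathcal L$ that maximizes
$$\textstyle\sum_i c_i\,\ell(z_i) \tag{2}$$
up to a requested tolerance. For $\mathcal L_{\mathcal F}$ and negative weights, this is weighted least squares over $\mathcal F$. We use weights of both signs. That is still a least squares problem, now over $\mathcal L$: regressing the targets $Uc_i$ on the $z_i$ solves (2) to within $NK^2/(2U)$. The oracle never composes two updates.

The obvious reduction is forward training [2, 3], which regresses $\psi(y_{t+1})$ on $(a_t,o_t)$ for $t=1,2,\dots$. It fails even on very simple systems. Let $d=2$, and let $\mathcal F$ consist of the maps $q\mapsto(h(q^{(2)}),0)+\theta(1,-1)$, where $h(c)=4c$ near zero. Suppose the truth is $\theta=0$ and $q_t=0$, so that $\Lambda=4$. If the second coordinate of $a_t$ is a small number $c$, then an exact regression gives $a_{t+1}=(2c,2c)$. Thus any sampling error doubles at every step until it has constant size.

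Our algorithm addresses two separate ways in which errors compound.

First, *small errors are amplified*, as in this example. To prevent this we revise all earlier state estimates at every stage. We adjust them until their errors have almost no positive correlation with the gradient of any loss in $\mathcal L$. These gradients play the role of instruments. They depend on later observations, which would ordinarily make them invalid, so we simulate those observations.

Specifically, at stage $t$, a *sample spliced at $s$* is obtained as follows. We keep $o_{1:s-1}$ and the label $y_s$ from a training sequence. For $j=s,\dots,t$ we then draw a replacement $o_j\sim\pi_{a_j}$, running the current filter as we go. Given the spliced sequence $u=o_{1:t}$, the label still has law $P_{q_s}$.

Second, *rare large errors spread*. A small set of badly estimated histories can bias the fit on a larger set. To prevent this we downweight examples on which the filter is wrong. We therefore need to measure the size of an error, and not only its mean. We do so with a statistic $L(x,y)$ whose expectation is large when $y$ comes from a state far from $x$ (Definition 1).

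The resulting procedure is listed below. Its parameters $\rho,\beta,r,\zeta$ are set in (4), and each search over $\mathcal L$ is one oracle call on fresh data (Lemma 8).

- **Initialization:** Set $a_1=q_1$ and $w_1=1$. Run the next two steps for $t=1,\dots,T-1$.
- **S1 (Calibration):** Maintain functions $x_1,\dots,x_{t+1}$ of $u=o_{1:t}$, and write $z_j=(x_j,o_j,x_{j+1})$. Start from $x_s=a_s$ for $s\le t$ and $x_{t+1}=0$. For $2\le s\le t+1$, an *instrument* for $x_s$ is a function $g=\nabla_{x_s}\ell(z_j)$ with $\ell\in\mathcal L$, $j\in\{s-1,s\}$ and $j\le t$. Its *correlation* is $\mathbb E[w_t\langle g,x_s-\psi(y_s)\rangle]$ over samples spliced at $s$. If a search finds correlation at least $2K\beta$, replace $x_s$ by $x_s-(\beta/K)g$. Then project it onto the ball of radius $\rho$ around $a_s$ (if $s\le t$), and then onto $Q$. Stop when all correlations are certified to be at most $16K\beta$. Set $a_{t+1}=x_{t+1}$.
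- **S2 (Screening):** Start from $v=w_t$. For $\ell\in\mathcal L$ and $s\le t$, the *score* is $\mathbb E[v\,\ell(z_s)(L(a_{t+1},y_{t+1})-r)]$ over unspliced sequences. If a search finds score at least $\zeta/2$, replace $v$ by $v\,(1-\ell(z_s)/K)$. Stop when all scores are certified to be at most $\zeta$. Set $w_{t+1}=v$.
- **Inference:** Store the past observations and estimates. When $o_t$ arrives, replay the S1 updates of stage $t$ to obtain $a_{t+1}$.

The weights $w_t$ are used only in training. Replaying the updates requires no simulation and no oracle, so the cost of filtering is linear in the total number of updates.

## 3 Related Work

Spectral algorithms [4] and two-stage regression [1] exploit linear relations among predictive states. Langford, Salakhutdinov and Zhang [2] gave a reduction for nonlinear systems and proved it consistent when every regression is solved perfectly. Sun et al. [3] gave finite-sample bounds for forward training. Their benchmark is the true update applied to the *estimated* state, so their bounds permit the divergence described in Sec. 2. Later predictive state methods train a recurrent network [5]. The recent rates of Wieck-Sosa and Shalizi [6] concern a global minimizer over such networks.

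When states are observed exactly, one-step regression has strong guarantees [7, 8]. The same is true of autoregressive models with an observed chain of thought [9]. Results for unobserved states use other structure: linear latent dynamics that the learner can excite [10], comparison with linear observers [11], or queries to the target model [12, 13]. We know of no earlier reduction that is polynomial in the horizon for a general class of nonlinear updates, and no earlier characterization of when one exists.

Several ingredients of our proofs are borrowed. The S1 loop is the boosting argument behind regularity lemmas and multicalibration [14, 15]. That calibrated inputs remove first-order bias is the principle of regression calibration [16]. Splicing resembles the roll-in and roll-out schemes of structured prediction [17]. The S2 loop is a form of outlier removal from robust learning [18, 19]. Rivest and Sloan [20] used abstention to keep errors from spreading through a hierarchy of learned concepts. Limits of supervised oracles are known for online learning [21] and reinforcement learning [22]. Our contributions are the contraction argument that combines these ingredients, the mixture criterion, and the hard systems.

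## 4 Theoretical Analysis

We begin with the property of the observation model that S2 needs.

**Definition 1 (Detector).** Let $L(x,y)$ be a real function, and write $\bar L(x,q)=\mathbb E_{y\sim P_q}L(x,y)$. We call $L$ an *$(r,H)$-detector* if, for all $x,q\in Q$,
$$\bar L(x,q)\ge\|q-x\|-r,\qquad|\bar L(x,q)|\le H\|q-x\|,\qquad\mathbb E_{y\sim P_q}L(x,y)^2\le H^2 .$$
The model is *$b$-detectable* if it has an $(r,(K/r)^b)$-detector for every $r\in(0,1)$.

In a detectable model no state is a mixture of others. Indeed, if $P_x=\int P_q\,d\mu(q)$, then $0=\int\bar L(x,q)\,d\mu\ge\int\|q-x\|\,d\mu-r$ for every $r$. The next lemma gives a quantitative converse and an explicit construction.

**Lemma 2.** *Assume (A1). The following conclusions hold with $K$ replaced by $2K$.*

*(i) Suppose that, for all $x\in Q$ and all finitely supported distributions $\mu$ on $Q$,*
$$\Big\|\int P_q\,d\mu-P_x\Big\|_1\ge\Big(\frac1K\int\|q-x\|\,d\mu\Big)^b. \tag{3}$$
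*Then the model is $(b+1)$-detectable.*

*(ii) Suppose a statistic $\chi$ satisfies $\mathbb E_{P_q}\chi=\|q\|^2$ and $\mathbb E_{P_q}\chi^2\le K^2$ for all $q$. Then the model is $1$-detectable, with $L=(\chi-2\langle x,\psi\rangle+\|x\|^2)/(4r)$.*

Our main theorem says that detectability gives a reduction for every class.

**Theorem 3 (Reduction).** *Assume (A1)–(A3), and let the observation model be $b$-detectable. For any $\varepsilon,\delta\in(0,1)$, the algorithm of Sec. 2 returns a filter satisfying (1) with probability at least $1-\delta$. It uses*
$$\operatorname{poly}(T,d,K,\Lambda,\mathfrak c,1/\varepsilon,1/\delta)$$
*training sequences and oracle calls, where the polynomial depends only on $b$. The same bound holds for the remaining work in training and filtering. This work consists of arithmetic, projections onto $Q$, draws from $\pi_q$, and evaluations of $\psi$, of $L$, and of the returned losses and their gradients.*

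Apart from smoothness, the class enters only through its supervised sample complexity $\mathfrak c$. We do not assume that the states explore $Q$, or that the $f_t$ can be identified from data.

For the converse, take $k=1$ and fix a *base* observation model. In its *$n$-fold product*, a state is a tuple of $n$ base states, and each component emits independently. We scale by $1/\sqrt n$ to keep the diameter at most one.

A *black-box learner* for a finite indexed class $\mathcal F$ has three operations. It may draw a training sequence. It may read the member of $\mathcal F$ with a given index. Or it may submit any real-valued objective on update maps and receive the smallest index of a maximizer in $\mathcal F$. The last operation includes (2) for $\mathcal L_{\mathcal F}$. We count operations in both training and filtering, and all other computation is free.

**Theorem 4 (Impossibility).** *Suppose a base model satisfies (A1), and some $P_x$ is a finite mixture of distributions $P_v$ with $v\ne x$. There are constants $c,\varepsilon_0>0$ with the following property. For every large $T$ and every black-box learner that uses at most $2^{cT}$ operations, there are a class $\mathcal F$ and a system with updates in $\mathcal F$ such that:*

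- *the observation model is a product of $O(T)$ copies of the base model;*
- *(A1)–(A3) hold for $\mathcal L_{\mathcal F}$, with $\Lambda=1$ and $K,\mathfrak c\le\operatorname{poly}(T)$, and $\log|\mathcal F|=O(T)$;*
- *with probability at least $\varepsilon_0$, the learner's filter violates (1) for $\varepsilon=\varepsilon_0/\sqrt T$.*

The obstacle here is not statistical. There are only $2^{O(T^2)}$ sequences of updates from $\mathcal F$, so least squares over whole sequences succeeds with polynomially many samples.

For algebraic models the two theorems cover every case.

**Corollary 5 (Dichotomy).** *Fix a base model with a finite alphabet and semialgebraic $Q$, in which each $P_q(o)$ is a polynomial in $q$ that is positive on $Q$. Consider all systems over its products that satisfy (A2) and (A3). If no $P_x$ is a mixture of other members of the base model, then these systems can be learned with polynomially many sequences and oracle calls. Otherwise, every black-box learner needs $2^{\Omega(T)}$ operations on some system whose parameters are polynomial in $T$.*

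Table 1 lists some common models.

| Observation model | Statistic $\chi$, before scaling | Reduction for every class? |
|---|---|---|
| Gaussian with known covariance $\Sigma$ | $\lVert o\rVert^2-\operatorname{tr}\Sigma$ | Yes |
| Poisson counts, rates in a compact subset of $(0,\infty)$ | $\sum_io_i(o_i-1)$ | Yes |
| Two independent coin flips $o_i,o_i'$ per coordinate | $\sum_io_io_i'$ | Yes |
| One coin flip or categorical symbol per coordinate, with indicator features | None, since $P_q$ is affine in each coordinate | No |

*Table 1: Consequences of Theorems 3 and 4. In the last two rows, all symbol probabilities are bounded away from zero.*

## 5 Examples

For some classes the oracle can be implemented efficiently, and Theorem 3 gives an unconditional algorithm. We illustrate this with a nonlinear version of the constant-gain Kalman filter:
$$o_t=q_t+\epsilon_t,\qquad\epsilon_t\sim\mathcal N(0,\Sigma),\qquad q_{t+1}=\Theta_t\phi(q_t,o_t).$$
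We assume (A2) and that $\Sigma$ is known. We also assume that projection onto $Q$ is efficient, and that the features (or their kernel) and their gradients can be evaluated efficiently. In both corollaries, polynomials may also depend on $T,d,\Lambda,1/\varepsilon,1/\delta,\|\Sigma\|$ and $\|\Sigma^{-1}\|$.

### 5.1 Learning Kernel Dynamics

**Corollary 6.** *Let $\phi$ take values in a Hilbert space, with $\phi$ and its first two derivatives in $q$ bounded by one. If $\|\Theta_t\|_{HS}\le R$, then a filter satisfying (1) can be learned with probability $1-\delta$ in time $\operatorname{poly}(R)$.*

No decay of the kernel's eigenvalues is required. In particular, the bound is polynomial in $d$ for the Gaussian kernel.

### 5.2 Learning Sparse Dynamics

Sparsity was a motivating example in [1]. Theorem 3 shows that its statistical benefit carries over to the learned filter.

**Corollary 7.** *Let $\phi$ have $p$ coordinates, each bounded by one together with its first two derivatives in $q$. If $\sum_{ij}|(\Theta_t)_{ij}|\le R$, then a filter satisfying (1) can be learned with probability $1-\delta$ from $\operatorname{poly}(R,\log p)$ sequences, in time $\operatorname{poly}(R,p)$.*

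## 6 Conclusion

Smooth, stable dynamical systems can be learned by one-step supervised learning, for every function class, when the observation model reveals mixtures of states. When it hides them, no black-box reduction is efficient.

The results have several limits. The polynomial in Theorem 3 has large degree, and we make no claim about practical performance. The theorem needs independent sequences, a known observation model, and an oracle that accepts signed weights. Theorem 4 does not rule out efficient algorithms for particular classes, such as linear ones. It also leaves open how many updates an oracle must fit jointly in order to overcome hidden mixtures.

## A Proofs

### A.1 Proof of Theorem 3

Let $\alpha\in(0,1/2]$ be a parameter, which we choose at the end. Set
$$
\begin{gathered}
\kappa=\min\Big\{\varepsilon,\frac1{20K\Lambda T}\Big\},\qquad\lambda=\log\frac2\alpha,\qquad\rho=\frac{\kappa}{\lambda K},\qquad\beta=3T\alpha,\\
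\tau=\frac{\rho^2}{4\Lambda^2T},\qquad r=\frac{\rho\tau}{1320KT^2},\qquad\zeta=\frac{\rho\tau\alpha}{2T},\qquad D=450K\Lambda^2T^2\beta .
\end{gathered}\tag{4}
$$
Let $L$ be an $(r,H)$-detector with $H=(K/r)^b$.

The weight $w_s$ depends only on $o_{1:s-1}$, and $1=w_1\ge w_2\ge\dots\ge0$. We will prove by induction that, under the true process,
$$\mathbb E\big[w_s\mathbf 1\{\|a_s-q_s\|>\rho\}\big]\le\alpha. \tag{5}$$
This is clear for $s=1$. In the inductive step, S1 loses a polynomial factor relative to $\alpha$, and S2 recovers that factor by discarding a small amount of weight.

We first show how to carry out the searches.

**Lemma 8 (Searching the class).** *Each of the following can be done with failure probability $\delta'$, using one oracle call and $\operatorname{poly}(d,K,\mathfrak c,V,1/\theta,1/\delta')$ samples.*

*(i) Given samples of $(z,c)$ with $\mathbb Ec^2\le V^2$, either certify that $\mathbb E[c\,\ell(z)]\le\theta$ for all $\ell\in\mathcal L$, or find $\ell$ for which it is at least $\theta/2$.*

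*(ii) Given samples of $(z,\xi)$ with $\mathbb E\|\xi\|^2\le V^2$, either certify that $\mathbb E\langle\nabla\ell(z),\xi\rangle\le\theta$ for all $\ell\in\mathcal L$, or find $\ell$ for which it is at least $\theta/8$. Here $\nabla$ is the gradient in $q$ or the gradient in $q'$.*

*Proof.* (i) Clip $c$ to $[-U,U]$, where $U=20KV^2/\theta$. This changes each expectation by at most $KV^2/U=\theta/20$. By symmetrization and the contraction principle, the expected uniform deviation of the clipped empirical means is at most $2U\sqrt{\mathfrak c/N}$. By Markov's inequality, polynomially many samples make this deviation at most $\theta/20$ with probability $1-\delta'$.

Call the oracle on the empirical mean, with tolerance $\theta/10$. If its answer has empirical value at least $0.7\theta$, return it. Otherwise every true value is at most $0.9\theta$.

(ii) Replace each partial derivative by a difference quotient with step $h\le1/K$. This changes the expectation by at most $KhV\sqrt d$, which is at most $\theta/8$ for a polynomially small $h$. The new expression has the form in (i): choose a coordinate $j$ and one of the two evaluation points uniformly, and take $c=\pm2d\,\xi_j/h$. Apply (i) with $\theta/2$. ∎

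S1 uses (ii) with $\theta=16K\beta$ and $V=K+1$. S2 uses (i) with $\theta=\zeta$ and $V=H+1$. Until the end of the proof we assume that all searches succeed.

Fix a stage $t$, and assume (5) for $s\le t$. For any sequence $u=o_{1:t}$, real or spliced, let $q_s$ be the state obtained by running the true updates on $u$. Write
$$e_s=x_s-q_s,\qquad G_s=x_{s+1}-f_s(x_s,o_s),\qquad\bar e=\max_{s\le t+1}\|e_s\| .$$
Then $e_1=0$, $\|e_s\|\le1$, and $\ell_s^*(z_s)=\|G_s\|^2\le1$.

**Lemma 9 (From one-step errors to state errors).** *Almost surely:*

*(i) If $\|e_s\|\le2\rho$ for all $s\le t$, then $\bar e^{\,2}\le4\Lambda^2T\sum_{s\le t}\|G_s\|^2$.*

*(ii) If $\sum_{s\le t}\|G_s\|^2\le\tau$, then $\bar e\le\rho$.*

*Proof.* Taylor expansion at $q_s$ gives $e_{s+1}=J_se_s+G_s+R_s$, with $\|R_s\|\le\frac K2\|e_s\|^2$. Under the hypothesis of (i), unrolling this recursion gives
$$\bar e\le\Lambda\sum_s\|G_s\|+\Lambda TK\rho\,\bar e .$$
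Since $\Lambda TK\rho\le1/2$, we get $\bar e\le2\Lambda\sum_s\|G_s\|$. Now (i) follows from the Cauchy–Schwarz inequality.

For (ii), apply (i) to successive prefixes. If $\|e_1\|,\dots,\|e_s\|\le\rho$, then $\|e_{s+1}\|^2\le4\Lambda^2T\tau=\rho^2$. ∎

Let $\mu_s$ be the law of a sequence spliced at $s$, so that $\mu_{t+1}$ is the true law. These laws are mutually absolutely continuous. Put $\nu_s=w_t\mu_s$ and $\nu=\nu_{t+1}$. These measures stay fixed throughout the stage. The correlation of an instrument $g$ for $x_s$ equals $\int\langle g,e_s\rangle\,d\nu_s$.

Let $\Omega$ be the set of sequences such that, for every $j\le t$,
$$\|a_j-q_j\|\le\rho\qquad\text{and}\qquad\Big|\log\frac{d\pi_{q_j}}{d\pi_{a_j}}(o_j)\Big|\le\kappa. \tag{6}$$

**Lemma 10 (Error due to splicing).** *On $\Omega$, any two of the $\nu_s$ have density ratio at most $2$, and $|d\nu_s/d\nu_{s+1}-1|\le2\kappa$. Moreover, $\nu_s(\Omega^c)\le\beta$ for every $s$.*

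*Proof.* The laws $\mu_s$ and $\mu_{s+1}$ differ only in the distribution used for $o_s$. So the first two claims follow from $e^{T\kappa}\le2$ and $e^\kappa-1\le2\kappa$.

For the last claim, order the conditions (6) by time, with the first condition before the second. Consider the first one that fails.

Suppose it is the first condition at time $j$. Then the prefix $o_{1:j-1}$ has density at most $2$ relative to the true law. Since $w_t\le w_j$, this case has mass at most $2\alpha$, by (5).

Suppose it is the second condition at time $j$. Then $\|a_j-q_j\|\le\rho$ and $\kappa=\lambda K\rho$. By (A1), this case has mass at most $2e^{-\lambda}=\alpha$, whether $o_j$ is real or simulated. Summing over $j$ gives $3T\alpha=\beta$. ∎

**Lemma 11 (Error after S1).** *S1 stops after at most $T/\beta^2$ updates. At that point,*
$$\sum_{s\le t}\int\|G_s\|^2d\nu\le110KT\beta\qquad\text{and}\qquad\int\|e_{t+1}\|^2d\nu\le D .$$

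*Proof.* We first bound the number of updates. Let $\tilde q_s=a_s$ if $s\le t$ and $\|a_s-q_s\|>\rho$. Otherwise let $\tilde q_s=q_s$. Neither projection increases the distance to $\tilde q_s$.

Since $\tilde q_s=q_s$ on $\Omega$, an instrument with correlation at least $2K\beta$ satisfies $\int\langle g,x_s-\tilde q_s\rangle\,d\nu_s\ge K\beta$. Its update therefore lowers the potential $\sum_s\int\|x_s-\tilde q_s\|^2d\nu_s$ by at least
$$2\frac\beta K\cdot K\beta-\frac{\beta^2}{K^2}\cdot K^2=\beta^2 .$$
The potential starts at no more than $T$, which proves the first claim.

We now bound the errors. Projection onto $Q$ does not increase the distance to $a_s\in Q$. Hence, for $s\le t$, we have $\|x_s-a_s\|\le\rho$ everywhere and $\|e_s\|\le2\rho$ on $\Omega$. Expanding $f_s$ at $x_s$ gives
$$G_s=e_{s+1}-Df_s(x_s,o_s)e_s+R'_s,\qquad\|R_s'\|\le K\rho\,\bar e\quad\text{on }\Omega .$$
Taking the inner product with $2G_s$ yields
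$$2\|G_s\|^2=\langle\nabla_{x_{s+1}}\ell_s^*(z_s),e_{s+1}\rangle+\langle\nabla_{x_s}\ell_s^*(z_s),e_s\rangle+2\langle G_s,R'_s\rangle. \tag{7}$$
Both gradients are instruments, because $\ell^*_s\in\mathcal L$. (For $s=1$ the second term vanishes.) Their correlations are at most $16K\beta$. After restriction to $\Omega$ they are at most $17K\beta$.

Integrate (7) over $\Omega$ against $\nu_{s+1}$. The second term was tested under $\nu_s$ instead, and its absolute value is at most $2K\|G_s\|\bar e$. By Lemma 10, changing the measure costs at most $4K\kappa\int_\Omega\|G_s\|\bar e\,d\nu_{s+1}$. Since $\rho\le\kappa$, we obtain
$$2\int_\Omega\|G_s\|^2d\nu_{s+1}\le34K\beta+6K\kappa\int_\Omega\|G_s\|\bar e\,d\nu_{s+1}.$$
Use $6K\kappa\|G_s\|\bar e\le\|G_s\|^2+9K^2\kappa^2\bar e^{\,2}$, and then pass to $\nu$ by Lemma 10:
$$\int_\Omega\|G_s\|^2d\nu\le68K\beta+36K^2\kappa^2\int_\Omega\bar e^{\,2}d\nu .$$

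Let $A=\sum_s\int_\Omega\|G_s\|^2d\nu$. Lemma 9(i) gives $\int_\Omega\bar e^{\,2}d\nu\le4\Lambda^2TA$. Therefore
$$A\le68KT\beta+144(K\kappa\Lambda T)^2A\le68KT\beta+0.36A,$$
and so $A\le107KT\beta$. The complement of $\Omega$ adds at most $T\beta$ to the first quantity in the lemma and at most $\beta$ to the second. Both bounds follow. ∎

**Lemma 12 (Error after S2).** *S2 stops after at most $2KH/\zeta$ updates. At that point $\mathbb E[w_t-w_{t+1}]\le H\sqrt D/r$, and (5) holds for $s=t+1$.*

*Proof.* Write $\bar L=\bar L(a_{t+1},q_{t+1})$. By conditioning on $o_{1:t}$, we may replace $L$ by $\bar L$ in every score. An update removes the weight $\Delta=v\,\ell(z_s)/K$, which satisfies $\mathbb E[\Delta(\bar L-r)]\ge\zeta/(2K)$. Summing over the first $N$ updates gives
$$r\,\mathbb E[w_t-v]+\frac{N\zeta}{2K}\le\mathbb E[(w_t-v)\bar L]\le H\,\mathbb E[w_t\|e_{t+1}\|]\le H\min\{1,\sqrt D\}.$$
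This proves the first two claims.

At termination, $\mathbb E[v\|G_s\|^2(\bar L-r)]\le\zeta$ for every $s\le t$. Since $\bar L\ge\|e_{t+1}\|-r$ and $v\le w_t$, Lemma 11 gives
$$\mathbb E\Big[v\,\|e_{t+1}\|\sum_s\|G_s\|^2\Big]\le2r\cdot110KT\beta+T\zeta=\rho\tau\alpha .$$
By Lemma 9(ii), whenever $\|e_{t+1}\|>\rho$ we also have $\sum_s\|G_s\|^2>\tau$. So the left side is at least $\rho\tau\,\mathbb E[v\mathbf 1\{\|e_{t+1}\|>\rho\}]$. This proves (5) for $s=t+1$. ∎

The induction is complete. Since $\rho\le\varepsilon$,
$$\Pr\Big[\max_s\|a_s-q_s\|>\varepsilon\Big]\le\mathbb E[1-w_T]+\sum_s\mathbb E\big[w_s\mathbf 1\{\|a_s-q_s\|>\rho\}\big]\le\frac{TH\sqrt D}r+T\alpha .$$
By (4), $r$ and $H$ depend on $\alpha$ only through $\log(2/\alpha)$. The right side is therefore at most
$$\sqrt\alpha\,\big(\log(2/\alpha)\big)^{3b+3}\operatorname{poly}(T,K,\Lambda,1/\varepsilon).$$
This is at most $\varepsilon$ for an inverse polynomial $\alpha$.

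Each update or termination check uses at most $2T$ searches, so Lemmas 11 and 12 bound the total number of searches by a polynomial. Each search uses fresh data, and a union bound gives total failure probability at most $\delta$. Every function used by the algorithm is evaluated by replaying a polynomial number of updates. This proves Theorem 3. ∎

### A.2 Proof of Theorem 4

Write $P_x=\sum_{i=0}^mp_iP_{v_i}$, with positive $p_i$ and distinct $v_i\ne x$. Comparing means shows that $m\ge1$. Let $r_0$ be the least distance between two of $x,v_0,\dots,v_m$, and let $n=T-2$. In this proof, distances are measured before the product is scaled.

The idea is to introduce a hidden signal on an exponentially rare set of sequences, and to let this set grow by a constant factor at each step. The signal that is already present masks the signal that is being added.

**States.** A state has $n$ *register* coordinates and $m$ *signal* coordinates. In $q_1$, all coordinates equal $x$.

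Fix a set $\mathcal A$ with $0<P_x(\mathcal A)<1$. The first update is public. It sets register coordinate $i$ to $v_0$ if that coordinate's observation lies in $\mathcal A$, and it sets all other coordinates to $x$. From then on, the register holds a fixed string $u\in\{0,1\}^n$. Two independent sequences have the same string with probability $2^{-\Omega(n)}$.

The signal is *blank* if all its coordinates equal $x$. Otherwise it has the form $\langle j,i\rangle$, which places $v_i$ in coordinate $j\in\{1,\dots,m\}$ and $x$ in the others. The *location* of $\langle j,i\rangle$ is $j$, and the location of the blank signal is $0$.

**Updates.** A *table* $g$ assigns to each string $u$ either $\bot$ or a pair $(j,s)\in\{1,\dots,m\}\times\mathbb Z_{m+1}$. It defines an update that ignores the observation and keeps the register. If $g(u)=\bot$, the next signal is blank. If $g(u)=(j,s)$ and the current location is $h$, the next signal is $\langle j,\,s+h\bmod(m+1)\rangle$.

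The legal states just described are $r_0$-separated. Let $\operatorname{next}_g(v)$ be the successor of a legal state $v$. Let $\varphi$ be a smooth function with values in $[0,1]$, equal to $1$ on $[0,1/8]$ and to $0$ on $[1/4,\infty)$. Define
$$f_g(q)=q_1+\sum_{v\text{ legal}}\varphi(\|q-v\|/r_0)\,(\operatorname{next}_g(v)-q_1).$$
At most one term is nonzero at any point. So $f_g$ maps into $Q$, and its first two derivatives are bounded by $O(\sqrt n)$. Its Jacobian vanishes at legal states, which gives $\Lambda=1$.

**The true tables.** Independently for each $u$, draw the following independent variables:

- a birth time $B\in\{1,\dots,n\}$ with $\Pr[B\le t]=(m/(m+1))^{n-t}$;
- locations $j_1,\dots,j_n$, uniform on $\{1,\dots,m\}$;
- indices $i_1,\dots,i_n$, each with distribution $(p_0,\dots,p_m)$.

Put $h_0=0$ and $h_t=j_t\mathbf 1\{t\ge B\}$. Set $g_t(u)=\bot$ for $t<B$, and $g_t(u)=(j_t,\,i_t-h_{t-1})$ for $t\ge B$.

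After the public update, the system applies $f_{g_1},\dots,f_{g_n}$. The signal produced by $g_t$ is blank if $t<B$, and it is $\langle j_t,i_t\rangle$ otherwise. Let $Y_t$ be the observation emitted by this signal.

**Lemma 13 (Each table is hidden).** *Fix $u$ and $t\ge2$. Given $g_t(u)$, the observations $Y_1,\dots,Y_n$ are independent with law $P_x^{\otimes m}$. The same holds for $t=1$ given $g_1(u)=\bot$.*

*Proof.* Condition on $B$, all the locations, $i_t$ and $Y_t$. These determine $g_t(u)$. The indices $i_s$ with $s\ne t$ are still independent with distribution $p$. By the mixture identity, the $Y_s$ with $s\ne t$ are then independent with law $P_x^{\otimes m}$.

It remains to find the law of $Y_t$ given $g_t(u)$. If $g_t(u)=\bot$, the signal is blank and we are done. Otherwise $B\le t$. Given this event, for $t\ge2$, we have $B=t$ with probability $1/(m+1)$. So $h_{t-1}$ is uniform on $\mathbb Z_{m+1}$ and independent of $(j_t,i_t)$. It follows that $i_t$ is independent of $(j_t,i_t-h_{t-1})$. The mixture identity again gives the law $P_x^{\otimes m}$. ∎

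Suppose the learner uses at most $C$ operations. Let $\mathcal D$ consist of $C$ training sequences and one test sequence, all drawn in advance. Let $\mathcal D^0$ be independent data from the system whose signal is always blank. By Lemma 13, for each $t$, the pairs $(\mathcal D,g_t)$ and $(\mathcal D^0,g_t)$ have total variation distance at most
$$\eta=(C+1)^2\,2^{-\Omega(n)} .$$
Here $\eta$ bounds the probability that two registers coincide or that some sequence has $B=1$.

**The class.** Let $M=2^n$. Form an array $\mathcal F^0$ of $n\times M$ independent tables, independent of the true tables and the data. Each table in row $t$ has the marginal law of $g_t$. Choose an independent uniform position $\iota_t$ in each row.

The class $\mathcal F$ is obtained by writing $g_t$ in position $(t,\iota_t)$ for every $t$. Let $\mathcal F^t$ be obtained by doing this in row $t$ only. We add the public update to all these classes. Then $\log|\mathcal F|=O(T)$, and the Rademacher bound for finite classes gives $\mathfrak c\le\operatorname{poly}(T)$.

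**The learner does not find a true table.** Run the learner with each of $\mathcal F,\mathcal F^0,\dots,\mathcal F^n$, using the same data and random choices. Say that an operation *touches* a position if it reads or returns that position.

The run with $\mathcal F^0$ is independent of the $\iota_t$. So it touches some $(t,\iota_t)$ with probability at most $C/M$.

Next consider the run with $\mathcal F^t$. If we replace $\mathcal D$ by $\mathcal D^0$, then $\iota_t$ is independent of the data and the class together. So this run touches $(t,\iota_t)$ with probability at most $C/M+\eta$.

Suppose none of these events occurs. We claim that all the runs agree, by induction over operations. Samples and reads clearly agree. For an optimization query, the answer in $\mathcal F^0$ is a position $\omega$ that is never overwritten. The answer in $\mathcal F^t$ is not $(t,\iota_t)$. It is therefore the best of the positions that $\mathcal F^t$ shares with $\mathcal F^0$, which is $\omega$. Thus $\omega$ beats every $g_t$, including in ties, and it is also the answer in $\mathcal F$.

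**The final state cannot be predicted.** On the test sequence, the signal in $q_T$ is $\langle j_n,i_n\rangle$. If the registers are distinct, then $i_n$ is independent of everything available to the run with $\mathcal F^0$ when it predicts $q_T$. A prediction is within $r_0/3$ of at most one legal state. Hence the run with $\mathcal F$ comes within $r_0/3$ of $q_T$ with probability at most
$$\max_ip_i+(n+1)(C/M+\eta).$$
For $C\le2^{cT}$ with $c$ small, this is at most a constant less than one. By averaging, the same bound holds for some fixed class and system. Markov's inequality, together with the scaling by $1/\sqrt{n+m}$, gives the theorem for a small constant $\varepsilon_0$. ∎

### A.3 Proofs of Lemma 2 and Corollary 5

*Proof of Lemma 2.* (i) Let $\gamma=(r/2K)^b$. Since $\operatorname{diam}Q\le1$, condition (3) implies
$$\frac1\gamma\Big\|\int P_q\,d\mu-P_x\Big\|_1\ge\int\|q-x\|\,d\mu-\frac r2$$
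for every finitely supported $\mu$. The left side is the maximum of $\int(\mathbb E_{P_q}h-\mathbb E_{P_x}h)\,d\mu$ over functions with $\|h\|_\infty\le1/\gamma$. This set of functions is convex and weak-$*$ compact in $L^\infty(P_x)$. By the minimax theorem, it contains a function $h_x$ such that
$$\mathbb E_{P_q}h_x-\mathbb E_{P_x}h_x\ge\|q-x\|-r/2\qquad\text{for all }q\in Q .$$

To make the choice measurable, let $x'$ be the point nearest to $x$ in a fixed finite $r\gamma/(4K)$-net of $Q$. Put $L(x,y)=h_{x'}(y)-\mathbb E_{P_x}h_{x'}$. By (A1), passing from $x'$ to $x$ loses at most $r/2$ in the last inequality. Also $|L|\le2/\gamma$ and $|\bar L(x,q)|\le(K/\gamma)\|q-x\|$. So $L$ is a detector with $H=2K/\gamma\le(2K/r)^{b+1}$.

(ii) Here $\bar L(x,q)=\|q-x\|^2/(4r)$. This is nonnegative, at least $\|q-x\|-r$, and at most $\|q-x\|/(4r)$. The root mean square of $L$ is at most $(K+2(K+1)+1)/(4r)\le2K/r$. ∎

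*Proof of Corollary 5.* The log probabilities of the base model are Lipschitz. So its $n$-fold product satisfies (A1) with $K=\operatorname{poly}(n)$. If some member is a mixture of others, then it is a finite mixture by Carathéodory's theorem, and Theorem 4 applies.

Suppose instead that no member is such a mixture. For the base model, write
$$A=\Big\|\int P_q\,d\mu-P_x\Big\|_1,\qquad W=\int\|q-x\|\,d\mu .$$
By Carathéodory's theorem, we may replace $\mu$ by a distribution with at most $|\mathcal O|+1$ atoms without changing $A$ or $W$. Then $A$ and $W$ are continuous semialgebraic functions of $x$, the atoms and their weights, and these range over a compact semialgebraic set. Moreover, $A=0$ implies $W=0$. Otherwise, removing any mass at $x$ and renormalizing would express $P_x$ as a mixture of other members.

The Łojasiewicz inequality [23, Corollary 2.6.7] states that two such functions satisfy $W^b\le c'A$ for some integer $b$ and constant $c'$.

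Finally, consider a mixture over the scaled $n$-fold product, at mean distance $W$ from $x$. Some coordinate has mean distance at least $W/\sqrt n$ in the base model. Passing to a marginal does not increase $L_1$ distance. So the product satisfies (3) with the same $b$ and with $K=\operatorname{poly}(n)$. Lemma 2 and Theorem 3 complete the proof. ∎

## B Examples of Supervised Oracles

The Gaussian model of Sec. 5 satisfies (A1) and the hypothesis of Lemma 2(ii), with $K$ polynomial in $d$, $\|\Sigma\|$ and $\|\Sigma^{-1}\|$. It remains to specify $\mathcal L$ and its oracle.

Put $\omega(z)=(q',\phi(q,o))$ and $A_t=[I,-\Theta_t]$. Then $\ell_t^*(z)=\langle\omega(z),A_t^\top A_t\,\omega(z)\rangle$. In both cases below, $\mathcal L$ consists of functions $\langle\omega(z),M\omega(z)\rangle$ with $M\succeq0$. These are nonnegative, and they satisfy the smoothness bounds of (A3) with $K=\operatorname{poly}(d,R)$.

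*Proof of Corollary 6.* Allow all $M\succeq0$ with $\operatorname{tr}M\le d+R^2$. This includes $A_t^\top A_t$. Since $\|\omega\|^2\le5$, the Rademacher average is at most
$$(d+R^2)\,\mathbb E\Big\|\frac1N\sum_i\sigma_i\,\omega(z_i)\otimes\omega(z_i)\Big\|_{HS}\le\frac{5(d+R^2)}{\sqrt N}.$$
The objective (2) is maximized either by $M=0$ or by a multiple of the projection onto a top eigenvector of $\sum_ic_i\,\omega(z_i)\otimes\omega(z_i)$. This eigenvector can be computed from the Gram matrix in polynomial time. Apply Theorem 3. ∎

*Proof of Corollary 7.* Allow all $M\succeq0$ with $\sum_{ij}|M_{ij}|\le(d+R)^2$. This includes $A_t^\top A_t$. Each loss is a combination of the $(d+p)^2$ bounded functions $\omega_i\omega_j$, with coefficients of total size at most $(d+R)^2$. The Rademacher bound for finite classes gives $\mathfrak c=O((d+R)^4\log(d+p))$. The objective (2) is linear in $M$, so the oracle is a semidefinite program of size $\operatorname{poly}(d,p)$. Apply Theorem 3. ∎
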